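\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{A Short Proof of the Ergodicity of Adaptive MCMC\\ Bounded in Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of \citet{chotard}: under continuity conditions, an adaptive Markov Chain Monte Carlo (MCMC) algorithm built from ergodic kernels converges in total variation if its samples and parameters are bounded in probability and its parameter increments vanish in probability. The proof works with the law of the sequence of moves made by a non-adaptive chain, which is continuous in total variation by Scheff\'e's lemma. A finite cover and a telescoping sum then give the theorem. Its two alternative sets of hypotheses are treated at once, and several of these hypotheses turn out to be unnecessary.
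\end{abstract}

\section{Introduction}

An adaptive MCMC algorithm samples from a distribution $\pi$ by drawing $X_{t+1}$ from a kernel $P_{\bt_t}(X_t,\cdot)$ whose parameter $\bt_t$ is tuned using the history of the run. This feedback can destroy convergence to $\pi$, even when every fixed value of the parameter gives a valid sampler.

Convergence has been studied through mixingales \citep{haario}, the Poisson equation \citep{am06} and coupling \citep{rr07}. The last of these works requires that the mixing times met along the run be bounded in probability (Containment) and that consecutive kernels become close (Diminishing Adaptation). \citet{craiu} and \citet{ry18} obtained Containment for samplers with bounded jumps which adapt only inside a compact set. Recently, \citet[Theorem~1]{chotard} showed that, for kernels with continuous densities and atoms, both requirements can be replaced by conditions on the trajectory:
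\begin{enumerate}[label=(B\arabic*)]
\item \label{B1} For each $\delta>0$, some compact set $K\subset\X\times\Theta$ satisfies $\Pr((X_t,\bt_t)\notin K)\le\delta$ for every $t$.
\item \label{B2} $d_\Theta(\bt_{t+1},\bt_t)\to0$ in probability.
\end{enumerate}
That proof, the only one we know of, rests on seven continuity results (Proposition~1, Corollaries~1 and~2, and Lemmas~1, 2, 3 and~6 there). They include a local tightness property and an induction which computes the Lebesgue decomposition of every iterate $P_\theta^n$. Containment and a local form of Diminishing Adaptation are deduced from them, and a coupling is then constructed.

The present paper shortens this in three ways. First, lemma~\ref{lem:moves} replaces the seven continuity results. We record the moves made by the chain instead of its positions. A sequence of $n$ moves has an explicit product density, so $P_\theta^n$ never has to be decomposed and no integral has to be truncated. Secondly, the same lemma compares $P_\theta^n(x,\cdot)$ with $P_{\theta'}^n(x,\cdot)$ for every $n$, so a telescoping sum over consecutive parameters can take the place of the coupling. Thirdly, only the one-step continuity shared by the two sets of hypotheses of the original theorem is used, so there is a single case to treat. Local compactness of the spaces is not needed either.

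The tools themselves are known. Describing a chain by random maps with place-dependent probabilities, and comparing the laws of the sequences of maps, is classical for iterated function systems \citep{elton,barnsley,kapica}. The continuity argument is that of \citet{scheffe}. The finite cover is the one in the proof of Dini's theorem, used for adaptive MCMC by \citet[Corollary~3]{rr07} and, in the same role as here, by \citet[Proposition~2]{chotard}; see also \citet{craiu} and \citet{ry18}. The telescoping comparison with a chain whose adaptation is frozen is standard \citep{am06,at08,fmp11}. Our contribution is inequality~\eqref{eq:key}, and the observation that it makes these tools sufficient.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the remaining conditions and contains the whole proof, which relies on none of the works cited above. Section~\ref{sec:appli} gives two applications.

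\section{Setting and Notations}\label{sec:setting}

\subsection{Notations}

We write $\law(X)$ for the law of $X$, $\delta_x$ for the unit mass at $x$, and $\|\mu-\mu'\|:=\sup_A|\mu(A)-\mu'(A)|$ for the total variation distance between probability measures. If $\mu$ and $\mu'$ have densities $f$ and $f'$, this distance is $\int(f-f')^+$. It does not increase when the same Markov kernel is applied to both measures.

\subsection{Setting}

The state space $(\X,d_\X)$ and the parameter space $(\Theta,d_\Theta)$ are metric spaces, with $\sigma$-algebras containing their open sets. The target $\pi$ has a density $g_\pi$ with respect to a $\sigma$-finite measure $\lambda$ on $\X$, and $(P_\theta)_{\theta\in\Theta}$ is a family of Markov kernels on $\X$. As usual, kernels, densities and maps are understood to be jointly measurable. For $z=(x,\theta)$ and $n\ge1$, put
\[
\Delta_n(z):=\|P_\theta^n(x,\cdot)-\pi\| .
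\]

An \emph{adaptive MCMC} is a Markov chain $(X_t,\bt_t,\bp_t)_{t\in\N}$, where $\bp_t$ holds any auxiliary variables of the adaptation, such that
\begin{equation}\label{eq:adaptive}
\Pr(X_{t+1}\in A\mid\mathcal F_t)=P_{\bt_t}(X_t,A)
\end{equation}
for the natural filtration $(\mathcal F_t)_t$. It is \emph{ergodic} if $\|\law(X_t)-\pi\|\to0$ from every initial condition. We fix an arbitrary initial condition throughout; the compact sets in \ref{B1} may depend on it.

Freezing the parameter at time $t$ and running $n\geq 1$ more steps produces the law
\[
\mu_{t,n}(A):=\E\big[P_{\bt_t}^n(X_t,A)\big].
\]
By \eqref{eq:adaptive},
\begin{equation}\label{eq:frozen}
\mu_{t,1}=\law(X_{t+1})\qquad\text{and}\qquad \mu_{t,n+1}(A)=\E\big[P_{\bt_t}^n(X_{t+1},A)\big].
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Conditions}\label{sec:cond}

Besides \ref{B1} and \ref{B2}, each non-adaptive sampler must converge:
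\begin{enumerate}[label=(B\arabic*),start=3]
\item \label{B3} $\Delta_n(z)\to0$ as $n\to\infty$, for every $z\in\X\times\Theta$.
\end{enumerate}
Let $P_\theta(x,dy)=\tilde p_\theta(x,y)\lambda(dy)+B_\theta(x,dy)$ be the Lebesgue decomposition of the one-step kernel, with $B_\theta(x,\cdot)$ singular with respect to $\lambda$. We put one condition on each part:
\begin{enumerate}[label=(C\arabic*),start=0]
\item \label{C0} For each $y\in\X$, the function $(x,\theta)\mapsto\tilde p_\theta(x,y)$ is continuous.
\setcounter{enumi}{1}
\item \label{C2} $B_\theta(x,\cdot)=\sum_{i\in I}b_i(x,\theta)\,\delta_{s_i(x)}$, where $I$ is countable and the maps $b_i:\X\times\Theta\to[0,1]$ and $s_i:\X\to\X$ are continuous.
\end{enumerate}

Except for \ref{C0}, the labels are those of \citet{chotard}. Theorem~1 there assumes \ref{B1}--\ref{B3} together with one of the following:
\begin{itemize}
\item \ref{C2} and (C1), which asks that the density and the mass of the absolutely continuous part of $P_\theta^n(x,\cdot)$ be jointly continuous for every $n\ge1$;
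\item (C3), which is the case $n=1$ of (C1); (C4), a local bound on the density, uniform in $x$; and (C5), which is \ref{C2} with every $s_i$ constant or equal to the identity.
\end{itemize}
Each alternative contains \ref{C0} and \ref{C2}, so theorem~\ref{th:erg} below includes both.

\subsection{Continuity Results}

Assume \ref{C0} and \ref{C2}. A step of the chain either jumps to a point $y$ drawn from the density, or applies one of the maps $s_i$. Accordingly, let the set of \emph{moves} be the disjoint union $U:=\X\sqcup I$, with the $\sigma$-finite measure $\nu$ equal to $\lambda$ on $\X$ and to the counting measure on $I$. For $y\in\X$ and $i\in I$, set
\[
s_y(x):=y,\qquad w_\theta(x,y):=\tilde p_\theta(x,y),\qquad w_\theta(x,i):=b_i(x,\theta).
\]
For each move $u\in U$, both $s_u$ and $(x,\theta)\mapsto w_\theta(x,u)$ are continuous, and
\begin{equation}\label{eq:onestep}
P_\theta(x,A)=\int_U\ind_A(s_u(x))\,w_\theta(x,u)\,\nu(du).
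\end{equation}
Given $z=(x,\theta)$ and $\bu=(u_1,\dots,u_n)\in U^n$, let $x_0:=x$ and $x_k:=s_{u_k}(x_{k-1})$, and define
\[
s_\bu(x):=x_n,\qquad w^n_z(\bu):=\prod_{k=1}^n w_\theta(x_{k-1},u_k).
\]
Let $W_z^n$ be the measure on $U^n$ with density $w_z^n$ with respect to $\nu^{\otimes n}$. Iterating \eqref{eq:onestep} gives, by Tonelli's theorem,
\begin{equation}\label{eq:nstep}
P_\theta^n(x,A)=W_z^n\{\bu: s_\bu(x)\in A\}.
\end{equation}
In particular $W_z^n$ is a probability measure: it is the law of the first $n$ moves.

\begin{lemma}\label{lem:moves}
Suppose that \ref{C0} and \ref{C2} hold, and let $n\ge1$. Then $z\mapsto W_z^n$ is continuous in total variation, and for all $z=(x,\theta)$ and $z'=(x',\theta')$,
\begin{equation}\label{eq:key}
\|P_\theta^n(x,\cdot)-P_{\theta'}^n(x',\cdot)\|\le\|W_z^n-W_{z'}^n\|+\ind_{\{x\ne x'\}}\,\Delta_n(z).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\bu$, $w_z^n(\bu)$ is a finite product of continuous functions of $z$. So if $z_j\to z$, then
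\[
\|W_z^n-W_{z_j}^n\|=\int(w_z^n-w_{z_j}^n)^+\,d\nu^{\otimes n}\to0
\]
by dominated convergence, the integrand being at most $w_z^n$.

For a measurable $A\subset\X$, let $F:=\{\bu:s_\bu(x)\in A\}$ and $F':=\{\bu:s_\bu(x')\in A\}$. By \eqref{eq:nstep},
\[
|P_\theta^n(x,A)-P_{\theta'}^n(x',A)|\le\|W_z^n-W_{z'}^n\|+W_z^n(F\triangle F').
\]
If $x=x'$, then $F=F'$. In any case $F\triangle F'\subset I^n$, because $s_\bu$ is a constant map as soon as one move of $\bu$ lies in $\X$. It remains to bound $W_z^n(I^n)$. Each point of the countable set $N:=\{s_\bu(x):\bu\in I^n,\ w_z^n(\bu)>0\}$ is an atom of a singular measure $B_\theta(x_{n-1},\cdot)$, and is therefore $\lambda$-null. Hence $\pi(N)=0$, and
\[
W_z^n(I^n)\le P_\theta^n(x,N)=P_\theta^n(x,N)-\pi(N)\le\Delta_n(z).\qedhere
\]
\end{proof}

From here on, \ref{C0} and \ref{C2} are used only through this lemma.

\subsection{Containment}

A fixed number of frozen steps brings the chain close to $\pi$, whenever the freezing starts.

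\begin{proposition}\label{prop:cont}
Suppose that \ref{B1}, \ref{B3}, \ref{C0} and \ref{C2} hold. For every $\epsilon>0$ there is $n\ge1$ such that $\|\mu_{t,n}-\pi\|\le4\epsilon$ for all $t$.
\end{proposition}

\begin{proof}
For $z=(x,\theta)$ we have $\|P_\theta^{n+1}(x,\cdot)-\pi P_\theta\|\le\Delta_n(z)$. Letting $n\to\infty$ shows that $\pi P_\theta=\pi$, and the same inequality then reads $\Delta_{n+1}\le\Delta_n$.

Take $K$ from \ref{B1} with $\delta=\epsilon$. For $z\in K$, choose $m=m(z)$ with $\Delta_m(z)<\epsilon$. By lemma~\ref{lem:moves}, for all $z'$ in a neighbourhood of $z$,
\[
\Delta_m(z')\le2\Delta_m(z)+\|W_z^m-W_{z'}^m\|<3\epsilon .
\]
Finitely many of these neighbourhoods cover $K$. If $n$ is the largest of their indices $m$, then $\Delta_n<3\epsilon$ on $K$. So $|\mu_{t,n}(A)-\pi(A)|\le3\epsilon+\Pr((X_t,\bt_t)\notin K)\le4\epsilon$ for all $t$ and $A$.
\end{proof}

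\subsection{Diminishing Adaptation}

Freezing the parameter one step later makes asymptotically no difference.

\begin{proposition}\label{prop:da}
Suppose that \ref{B1}, \ref{B2}, \ref{C0} and \ref{C2} hold. For every $k\ge1$, $\|\mu_{t+1,k}-\mu_{t,k+1}\|\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:frozen},
\begin{equation}\label{eq:diff}
\mu_{t+1,k}(A)-\mu_{t,k+1}(A)=\E\big[P^k_{\bt_{t+1}}(X_{t+1},A)-P^k_{\bt_t}(X_{t+1},A)\big].
\end{equation}
Let $\delta>0$, take $K$ from \ref{B1}, and enlarge it to the product of its two projections. The map $z\mapsto W_z^k$ is uniformly continuous on this compact set. So by \eqref{eq:key} with $x=x'$, there is $\eta>0$ such that $\|P_\theta^k(x,\cdot)-P_{\theta'}^k(x,\cdot)\|\le\delta$ whenever $(x,\theta),(x,\theta')\in K$ and $d_\Theta(\theta,\theta')<\eta$. Both $(X_{t+1},\bt_{t+1})$ and $(X_{t+1},\bt_t)$ lie in $K$ with probability at least $1-2\delta$, and \eqref{eq:diff} gives
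\[
\|\mu_{t+1,k}-\mu_{t,k+1}\|\le3\delta+\Pr\big(d_\Theta(\bt_{t+1},\bt_t)\ge\eta\big).
\]
The last term tends to $0$ by \ref{B2}, and $\delta$ is arbitrary.
\end{proof}

\subsection{Ergodicity of an adaptive MCMC}

\begin{theorem}\label{th:erg}
An adaptive MCMC satisfying \ref{B1}, \ref{B2}, \ref{B3}, \ref{C0} and \ref{C2} is ergodic: from any initial condition, $\|\law(X_t)-\pi\|\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $\epsilon>0$ and take $n$ from proposition~\ref{prop:cont}. Since $\law(X_{t+n})=\mu_{t+n-1,1}$,
\[
\|\law(X_{t+n})-\pi\|\le\sum_{k=1}^{n-1}\|\mu_{t+n-k,\,k}-\mu_{t+n-k-1,\,k+1}\|+\|\mu_{t,n}-\pi\| .
\]
Each of the $n-1$ terms of the sum tends to $0$ as $t\to\infty$ by proposition~\ref{prop:da}. Hence $\limsup_t\|\law(X_t)-\pi\|\le4\epsilon$.
\end{proof}

As explained in section~\ref{sec:cond}, this proves Theorem~1 of \citet{chotard} under either of its sets of hypotheses.

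\section{Applications}\label{sec:appli}

We check the continuity conditions for two families of samplers. As in \citet{chotard}, conditions \ref{B1}--\ref{B3} must still be verified for the algorithm at hand.

\subsection{Adaptive Metropolis-Hastings}

With proposal density $q_\theta(x,y)$ and acceptance probability $\alpha_\theta(x,y)$, the Metropolis-Hastings kernel is
\[
P_\theta(x,dy)=\alpha_\theta(x,y)q_\theta(x,y)\lambda(dy)+(1-a(x,\theta))\delta_x(dy),
\]
where $a(x,\theta):=\int\alpha_\theta(x,y)q_\theta(x,y)\lambda(dy)$. The next statement is the counterpart of \citet[Corollary~3]{chotard}, and needs no bound on $q$. It makes explicit two properties which are also used there: the rejection atom is singular, and $\alpha q$ is continuous. The latter holds if $q$ is jointly continuous and $g_\pi$ is continuous and positive, since then
\[
\alpha_\theta(x,y)q_\theta(x,y)=\min\{q_\theta(x,y),\ g_\pi(y)q_\theta(y,x)/g_\pi(x)\}.
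\]

\begin{corollary}\label{cor:mh}
Suppose that $\lambda$ gives no mass to points and that, for each $y$, $q_\theta(x,y)$ and $\alpha_\theta(x,y)q_\theta(x,y)$ are continuous in $(x,\theta)$. Under \ref{B1}--\ref{B3}, the adaptive Metropolis-Hastings algorithm is ergodic.
\end{corollary}

\begin{proof}
By Fatou's lemma, $a=\int\alpha q\,d\lambda$ and $1-a=\int(q-\alpha q)\,d\lambda$ are both lower semicontinuous, so $a$ is continuous. Thus \ref{C0} and \ref{C2} hold, with the single atom $s_0(x)=x$, and theorem~\ref{th:erg} applies.
\end{proof}

\subsection{Adaptive Metropolis-within-Gibbs}

Let $\X=\R^d$ with the Lebesgue measure. From $x$, the random scan sampler selects a coordinate $j$ with probability $\rho_j(\theta)$ and draws $v\in\R$ from a density $q_{j,\theta}(x,\cdot)$. It then applies the Metropolis-Hastings test to the point $s_{j,v}(x)$ obtained by overwriting the $j$th coordinate $x^{(j)}$ of $x$ with $v$. For $d\ge2$ the kernel is singular without being discrete, so \ref{C2} fails, but the proof still applies. Other sufficient conditions for these samplers are given by \citet{lrr13}, and \citet{craiu} remark that their argument also adapts to them.

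\begin{corollary}
Suppose that $g_\pi$ is continuous and positive, and that the functions $\rho_j$ and $(x,\theta,v)\mapsto q_{j,\theta}(x,v)$ are continuous. Under \ref{B1}--\ref{B3}, the adaptive random scan Metropolis-within-Gibbs algorithm is ergodic.
\end{corollary}

\begin{proof}
It suffices to establish the conclusion of lemma~\ref{lem:moves}. Take $U:=\{0\}\sqcup(\{1,\dots,d\}\times\R)$, with $\nu$ the unit mass at $0$ plus the Lebesgue measure on each copy of $\R$. The move $(j,v)$ leads to $y=s_{j,v}(x)$ and has the continuous weight
\[
w_\theta(x,(j,v)):=\rho_j(\theta)\min\{q_{j,\theta}(x,v),\ g_\pi(y)\,q_{j,\theta}(y,x^{(j)})/g_\pi(x)\}.
\]
The move $0$ is the identity. Its weight is the rejection probability, which is continuous by the argument of corollary~\ref{cor:mh}. Then \eqref{eq:onestep} and \eqref{eq:nstep} hold, and $W_z^n$ is continuous as before.

Let $J\subset U^n$ be the set of sequences in which some coordinate is never overwritten. For $\bu\notin J$ the map $s_\bu$ is constant. For $\bu\in J$ the point $s_\bu(x)$ lies in the $\pi$-null set $N:=\bigcup_j\{y:y^{(j)}=x^{(j)}\}$. The proof of \eqref{eq:key} therefore applies with this $N$, and with $J$ in place of $I^n$.
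\end{proof}

\end{document}
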